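\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reach}[2]{\xrightarrow[#2]{#1}}

\title{Serializing Arbitrary Finite-State Update Rules on Distributed Data:\\ A Tight Trade-off Between Rounds and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential algorithm with an $S$-bit state is to be run on data that is split arbitrarily among any number of workers, each holding at most $n$ elements. We ask for the exact final state of some serial order of the data. We show that, for every deterministic update rule and every message size $B$ above a fixed polynomial in $S$ and $\log n$, a deterministic protocol finds such a state in $O(1+\log n/\log B)$ rounds. Each worker sends the equivalent of $O(B)$ elements per round. The number of rounds is optimal up to a constant factor, even for randomized protocols and $S=O(\log n)$. The same bounds therefore hold for every search, approximation or promise problem that a deterministic streaming algorithm solves in all orders. The protocol chooses the order itself, and we show that emulating a uniformly random order can require polynomially many rounds. Our bounds count only rounds and bits: the local computation is an exhaustive search.
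\end{abstract}

\section{Introduction}

Many learning and data analysis algorithms keep a small state and revise it after reading each data element. Examples include the perceptron, online gradient descent, incremental clustering and most streaming algorithms. When the data is spread over $m$ workers, such an algorithm can be run by handing the state from one worker to the next. This takes $m$ rounds of communication.

Zhang and Jordan~\cite{splash} proposed that a system should remove this bottleneck automatically. In their framework, Splash, the user writes only the sequential update. Each thread reweights its own samples so that they stand in for the full dataset, and the results are averaged. Their analysis covers stochastic gradient descent on convex objectives. For a general update there is no guarantee, and the authors note that Splash is not \emph{serializable}: its output need not be the result of any sequential execution. Serializable systems exist~\cite{graphlab,occ,cyclades}, but they gain parallelism only when updates rarely conflict.

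It is natural to expect that an arbitrary update rule cannot be parallelized at all. Feldman et al.~\cite{mud} showed that one round suffices if the output is a total function of the unordered data. They also showed that one round fails as soon as the input carries a promise or several answers are acceptable. The latter is the usual situation for learning and approximation algorithms.

In this paper, we determine how many rounds are needed in general. We assume only that the update rule is deterministic and that its state fits in $S$ bits.

\paragraph{Upper bound} Suppose that each worker holds at most $n$ elements and may send about $B$ elements per round, where $B$ is at least a fixed polynomial in $S$ and $\log n$. Then $O(1+\log n/\log B)$ rounds suffice to compute the final state of a serial execution, for any number of workers and any partition of the data. For states of polylogarithmic size, this gives $O(\log n/\log\log n)$ rounds with messages of polylogarithmically many elements. It also gives $O(1/\delta)$ rounds with messages of $n^{\delta}$ elements.

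\paragraph{Lower bound} For every $r$, there is an update rule with an $O(\log n)$-bit state for which any $r$-round protocol sends $\Omega(n^{1/r}/r^2)$ bits, provided $n^{1/r}\ge\max\{30,r+1\}$. Thus the upper bound is tight.

\paragraph{Method} We borrow the central idea of Splash, that a small sample used many times can stand in for a large dataset. A coordinator replays a sample of each worker's data to predict the state in which that worker will finish. Unchecked replay can lead to states that no real execution reaches. We show how to steer the replay so that, from every starting state, the worker can reach the predicted state \emph{exactly} while using almost all of its elements.

\paragraph{Scope} The result has three limitations. First, the protocol chooses the serial order, so it preserves only those guarantees that hold for every order. Proposition~\ref{prop:random} shows that a random order cannot be emulated in general. Second, we count rounds and bits but not local computation, as is usual in communication complexity, and we claim no gain in running time. Third, the polynomial in our condition on $B$ has degree $200$, which we have not tried to reduce.

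\section{Update Rules and Serial Orders}

An \emph{update rule} consists of a set $V$ of at most $2^S$ states, an initial state $v_0$, a set $Z$ of $b$-bit elements, and a map
\[
  V\times Z\to V,\qquad (v,z)\mapsto v\cdot z .
\]
Real-valued parameters are stored with finite precision and count towards $S$.

There are $m$ workers and a coordinator. Worker $i$ holds a multiset $X_i$ of at most $n$ elements, and the coordinator holds no data. All parties know the update rule and $n$. In one \emph{round}, the workers simultaneously send prefix-free messages to the coordinator, which then replies to each of them. A protocol \emph{serializes} the data if the coordinator outputs $v_0\cdot z_1\cdot z_2\cdots$ for some ordering $z_1,z_2,\dots$ of all elements of $X_1,\dots,X_m$. The ordering may interleave the workers. Throughout the paper,
\begin{equation}\label{eq:k}
  k:=10\,(S+\lceil\log_2 n\rceil+20),\qquad\text{so that}\quad k\ge200\quad\text{and}\quad 2^{3S-k}\le n^{-10}.
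\end{equation}

\section{Strategy for Serialization}

We first describe the two obvious protocols, and then the summary that improves on both.

\subsection{Two naive strategies}

The first strategy passes the state along the workers. Its messages have only $S$ bits, but it takes $m$ rounds, because a worker cannot start before its predecessor has finished.

The second strategy has each worker describe its effect on every possible starting state, and lets the coordinator compose these maps~\cite{prefix}. This takes one round. However, the description has $S2^S$ bits, or $nb$ bits if the worker simply sends its data.

\subsection{Our strategy}

A short message cannot determine what all of a worker's data does to every state. The next proposition says that it can determine what \emph{almost all} of the data can do to every state.

\begin{proposition}\label{prop:summary}
Let $q\ge k$ be an integer. There is a map $\Dec$, depending only on the update rule, $n$ and $q$, with the following property. Every multiset $X$ with $q^{200}\le|X|\le n$ has a summary $\sigma$ of $O(q^{200}b)$ bits such that, for every $u\in V$, some sequence of at least $(1-11/q)|X|$ elements of $X$, each used at most once, takes $u$ to $\Dec(\sigma,u)$.
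\end{proposition}

The sequence may depend on $u$, but the summary does not. See Appendix~\ref{app:summary} for the proof.

\paragraph{Protocol} In each round, every worker sends a summary of its unprocessed elements. Starting from the current state $u_0$, the coordinator computes $u_i=\Dec(\sigma_i,u_{i-1})$ for $i=1,\dots,m$, and sends $u_{i-1}$ to worker $i$. The worker finds a sequence that takes $u_{i-1}$ to $u_i$ and marks its elements as processed. The next round starts from $u_m$. A worker with fewer than $q^{200}$ unprocessed elements sends all of them, and the coordinator applies them directly.

\paragraph{Recycling a sample} The summary contains a small random pool of elements, which the coordinator feeds to the update rule repeatedly. Before an element is used again, its earlier use must be reassigned to unseen data. We therefore maintain a pair $(v,C)$, meaning that $v$ can be reached using the pool elements in $C$ together with fresh random data. A state has only $S$ bits, so it cannot depend on the identity of many pool elements. A sunflower-type lemma makes this precise and frees half of the pool at every step.

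\paragraph{Avoiding waste} Reassignment inspects many fresh elements for each one that it uses. The unused ones are no longer a random sample, so the argument cannot simply be repeated on them. Instead, we plan many short moves whose \emph{expected} demands add up to nearly the whole supply. A Poisson comparison shows that almost all of these moves can be carried out together, on disjoint elements.

\paragraph{Certifying the prediction} Both steps depend on the distribution of the worker's data, which the coordinator does not know. The summary therefore also contains a few random batches, which suffice to verify the plan.

\subsection{A toy example}

Let the elements be distinct integers. The state stores the first element, a flag that is raised if this element is seen again, and the running sum modulo a prime. No serial order raises the flag, but cycling through a sample does.

In our construction, fresh data cannot replace the stored element. That element stays in $C$ and is never replayed. The other pool elements can be freed, because a fresh batch with well-spread residues contains a subset with any required sum. The predicted sum is then the sum of a large part of the worker's data, though not of all of it. The remaining elements are added in later rounds.

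\section{Round Complexity Analysis}

\paragraph{Arbitrary update rules} Our main result follows by iterating Proposition~\ref{prop:summary}.

\begin{theorem}\label{thm:upper}
Let $B\ge k^{200}$. For every update rule and every $m$, there is a deterministic protocol that serializes every input in $O(1+\log n/\log B)$ rounds. In each round, each worker sends $O(Bb)$ bits and receives $S$ bits. The implied constants are absolute.
\end{theorem}

See Appendix~\ref{app:upper} for the proof. Each worker also learns the state in which each of its elements is processed. It can therefore update variables attached to individual elements, such as the local variables of Splash.

\begin{corollary}\label{cor:stream}
Suppose that a deterministic one-pass streaming algorithm with $S$ bits of memory solves a search, approximation or promise problem on multisets, for every order of the input. Then the problem can be solved on distributed data within the bounds of Theorem~\ref{thm:upper}.
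\end{corollary}

Indeed, the coordinator applies the algorithm's output map to the final state. The corollary does not cover randomized algorithms that succeed only with high probability for each fixed order, since our order would depend on their coins.

\paragraph{Optimality} The next theorem shows that the number of rounds cannot be improved. See Appendix~\ref{app:lower} for the proof.

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $D\ge\max\{30,r+1\}$, $n=D^r$ and $m=r+1$. There is an update rule with $S,b=O(\log n)$ for which the following holds. In any randomized $r$-round protocol that serializes every input with probability at least $1/2$, the workers send at least $D/(30r(r+1))$ bits in total in the worst case.
\end{theorem}

To compare the two theorems, fix $n$ and $B$ with $k^{200}\le B\le n$. Take $r=\lfloor c\log n/\log B\rfloor$ for a small constant $c$, and $D=\lfloor n^{1/r}\rfloor$ if $r\ge1$. An $r$-round protocol with messages of $O(Bb)$ bits sends $O(r^2B\log n)$ bits, which is less than Theorem~\ref{thm:lower} requires. Hence the worst-case number of rounds is $\Theta(\log n/\log B)$, already for states and elements of $O(\log n)$ bits. The hard instance is a search problem of the kind in Corollary~\ref{cor:stream}, so the corollary is tight as well.

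\paragraph{Random orders} The usual rates for stochastic gradient descent rely on a random order, and they do not follow from Theorem~\ref{thm:upper}. A standard pointer-chasing argument, given in Appendix~\ref{app:random}, shows that no general protocol can supply such an order.

\begin{proposition}\label{prop:random}
Let $H\ge8$, $n=H^7$ and $m=2$. There is an update rule with $S,b=O(\log n)$ for which the following holds. Suppose that, on every input, a protocol's output is within total variation distance $1/4$ of the final state under a uniformly random order. Then the protocol uses more than $H/4$ rounds or $\Omega(H^3)$ bits.
\end{proposition}

\section{Related Work}

The closest result is that of Feldman et al.~\cite{mud}. They convert any deterministic streaming algorithm for a total symmetric function into a one-round distributed algorithm, also with superpolynomial local computation. Their proof replaces a worker's data by any data that produces the same state. This step needs a unique answer on every input, and they prove that the one-round conclusion fails without it. Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the number of rounds in the remaining deterministic cases. For summaries that can be merged in one round, see also~\cite{mergeable}. Algorithms that support deletions on arbitrarily long streams can be replaced by linear sketches~\cite{lnw}, although this fails for restricted streams~\cite{kp}. We do not assume deletions.

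Repeatedly sampling, solving and discarding is a familiar scheme in linear programming~\cite{clarkson}, graph algorithms~\cite{filtering} and greedy optimization~\cite{kmvv}. In those settings, an element is discarded when the current solution makes it irrelevant. Here every element may change the state, and every element must be accounted for.

In machine learning systems, serializability has been obtained by locking, validation or conflict-free scheduling~\cite{graphlab,occ,cyclades}. These methods are computationally efficient, unlike ours, but they rely on the structure of the updates. Woodworth et al.~\cite{wbss} characterize the value of communication rounds for smooth convex stochastic optimization, where the goal is a small error rather than an exact serial execution.

Several of our tools are standard. Lemma~\ref{lem:kernel} is an elementary robust sunflower lemma, using the maximal-restriction argument of~\cite{er,alwz}. Lemma~\ref{lem:exchange} uses the chaos expansion and the Poincar\'e inequality for Poisson processes~\cite{lp}, and it plays the role that the nibble method~\cite{rodl} plays in hypergraph matching. The instance in Theorem~\ref{thm:lower} is a variant of tree pointer jumping~\cite{ccm}, modified to succeed in every order. Its analysis tracks which pointers have become predictable, in the spirit of~\cite{myz}.

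\section{Conclusion}

We have shown that every deterministic update rule with a small state can be serialized on distributed data with little communication. When messages are at least polynomial in $S$ and $\log n$, the worst-case number of rounds is $\Theta(1+\log n/\log B)$, and the upper bound does not depend on the number of workers. Two questions remain open. One is how close the message size can be brought to $S$. The other is to identify the update rules for which the summaries and the serial order can be computed efficiently.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Run the protocol of Section~3.2 with $q=\lfloor B^{1/200}\rfloor\ge k$. A worker can find a valid summary, and later a valid sequence, by exhaustive search, so the protocol is deterministic. Concatenating the sequences by round, and by worker within each round, gives a serial execution that ends in the coordinator's state.

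In each round, a worker either finishes or keeps a fraction at most $11/q\le q^{-1/2}$ of its unprocessed elements. All workers therefore finish within $1+\lceil2\log n/\log q\rceil$ rounds. Finally, $\log q\ge(\log B)/400$.

\section{Proof of Proposition~\ref{prop:summary}}\label{app:summary}

We treat multisets as vectors of counts, so that $+$ is disjoint union and $\le$ is inclusion. For a finite measure $c$ on $Z$ with total mass $|c|$, let $\Po(c)$ be the random multiset whose counts are independent Poisson variables with means $c(z)$. We write $u\reach{g}{A}v$ if some sequence of exactly $g$ elements of $A$, each used at most once, takes $u$ to $v$.

\paragraph{Winning positions} Fix integers $\kappa,h\ge1$, a law $\mathcal D$ on multisets, and a threshold $\theta$. For each $u\in V$, we define sets $W_t(u)$ of pairs $(v,C)$, where $v\in V$ and $|C|=\kappa$. Let $W_0(u)$ consist of all such pairs with $v=u$. For $t\ge1$, a multiset $Y$ \emph{serves} the position $(u,t,v,C)$ if there is $(v',C')\in W_{t-1}(u)$ with
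\[
  C'\le C+Y\qquad\text{and}\qquad v'\reach{h}{C+Y-C'}v .
\]
This property is preserved when $Y$ grows. Let $W_t(u)$ consist of the pairs $(v,C)$ whose position is served by $Y\sim\mathcal D$ with probability at least $\theta$.

Suppose that, for $t=T,\dots,1$, the multiset $Y_t$ serves $(u,t,v_t,C_t)$ through the pair $(v_{t-1},C_{t-1})$. The multisets $C_t+Y_t-C_{t-1}$ sum to $C_T-C_0+\sum_tY_t$. Hence
\begin{equation}\label{eq:unwind}
  u\reach{hT}{C_T+Y_1+\dots+Y_T}v_T .
\end{equation}

\paragraph{Relays} Let $\mu$ be a distribution on $Z$. A multiset $\tau$ is an \emph{$(L,g,\eta)$-relay} for $\mu$ if for every $u\in V$ there is $v\in V$ with
\[
  \Prob_{Y\sim\Po(L\mu)}\Big[u\reach{g}{\tau+Y}v\Big]\ge1-\eta .
\]
Every single element is a $(0,1,0)$-relay. The first lemma below shows that $2k$ relays can be reused for a very long time. The second constructs relays that are small and waste little. We prove both at the end of this section.

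\begin{lemma}\label{lem:recycle}
Suppose that $K$ independent draws from $\mu$ form an $(L,g,\eta)$-relay with probability at least $1-\eta$. Define the winning positions with
\[
  \kappa=kK,\quad h=kg,\quad \mathcal D=\Po(\lambda\mu),\quad \lambda=16k^3K+kL,\quad \theta\le1-k\eta-2^{1-k}.
\]
Let $T\ge1$, and let $U$ consist of $2kK$ independent draws from $\mu$. With probability at least $1-2k\eta-T2^{2S-k}$, for every $u$ there are $v$ and $C\le U$ with $(v,C)\in W_T(u)$.
\end{lemma}

\begin{lemma}\label{lem:relay}
Let $q\ge k$ and $q^{200}\le n$. There are numbers $K\le q^{55}$, $L$ and $g$, depending only on $k$ and $q$, such that for every $\mu$, a sample of $K$ independent draws is an $(L,g,2q^{-3})$-relay with probability at least $1-2q^{-3}$. Moreover, $\lambda=16k^3K+kL$ satisfies $\lambda\le2q^{56}$ and $kg\ge(1-4/q)\lambda$.
\end{lemma}

\paragraph{Constructing the summary} Let $\eps=1/q$ and $n'=|X|$, and let $\mu$ be the empirical distribution of $X$. Take $K,L,g,\lambda$ from Lemma~\ref{lem:relay}, and set
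\[
  \kappa=kK,\qquad h=kg,\qquad M=\lfloor n'/\lambda\rfloor,\qquad T=\lfloor(1-6\eps)M\rfloor .
\]
Regard the elements of $X$ as $n'$ distinct items, and make three independent random choices.
\begin{enumerate}[(i)]
\item Draw a pool $U$ of $2kK$ items, uniformly with replacement.
\item Give each item a uniform label in $\{1,\dots,M\}$. This partitions $X$ into $M$ batches.
\item Sample $q^{60}$ of the batches, uniformly with replacement.
\end{enumerate}
The summary consists of $n'$, the pool and the sampled batches. We compare three families of winning positions, all with the same $\kappa$ and $h$:
\begin{center}
\begin{tabular}{lll}
family & law $\mathcal D$ & threshold $\theta$\\\hline
$W^\circ$ & $\Po(\lambda\mu)$ & $1-\eps$\\
$\widehat W$ & uniform on the sampled batches & $1-4\eps$\\
$W$ & uniform on all $M$ batches & $1-5\eps$
\end{tabular}
\end{center}
The summary determines $\widehat W$. We define $\Dec(\sigma,u)$ as the first state $v$ such that $(v,C)\in\widehat W_T(u)$ for some $C\le U$, and as $u$ if there is no such state.

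From now on, we consider only positions with $t\le T$ and with $C$ supported on the support of $\mu$. All three recursions stay within this class. Its size is at most $2^{2S}n^{\kappa+1}\le\exp(q^{57})$. We claim that the following events hold together with positive probability.
\begin{enumerate}[(a)]
\item The items of $U$ are distinct, and the conclusion of Lemma~\ref{lem:recycle} holds for $W^\circ$.
\item Every winning position of $W^\circ$ with $t\ge1$ is served, relative to $W^\circ$, by a fraction at least $1-3\eps$ of the $M$ batches.
\item For every position, and relative to each of $W^\circ$ and $W$, the fraction of sampled batches that serve it is within $\eps$ of the fraction among all $M$ batches.
\item The sampled batches contain at most $q^{118}$ items in total.
\end{enumerate}

Lemma~\ref{lem:recycle} applies with $\eta=2q^{-3}$, since $k\eta+2^{1-k}\le\eps$. By~\eqref{eq:k}, event (a) fails with probability at most $|U|^2/n'+4q^{-2}+n^{-9}$.

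For (b), a batch contains each item independently with probability $1/M$. Its law is therefore within total variation distance $n'/M^2\le\eps$ of $\Po((n'/M)\mu)$. Since $n'/M\ge\lambda$, it serves a given winning position of $W^\circ$ with probability at least $1-2\eps$. Changing one label changes the fraction of serving batches by at most $2/M$. By the bounded differences inequality, this fraction is below $1-3\eps$ with probability at most
\[
  \exp\big(-\eps^2M^2/(2n')\big)\le\exp\big(-\eps^2n'/(8\lambda^2)\big)\le\exp(-q^{85}).
\]
A union bound over positions completes the estimate.

For (c), condition on the partition, which fixes $W$. Hoeffding's inequality and a union bound give a failure probability of at most $4\exp(q^{57}-2q^{58})$. For (d), the expected number of items is $q^{60}n'/M\le4q^{116}$, so Markov's inequality gives a failure probability of at most $4q^{-2}$.

These probabilities sum to less than one. Fix an outcome that satisfies (a)--(d). By (d), the summary has the required length.

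\paragraph{Correctness of the decoder} We show by induction on $t$ that
\[
  W^\circ_t(u)\subseteq\widehat W_t(u)\subseteq W_t(u).
\]
The three sets agree at $t=0$. Assume the inclusions at $t-1$. By (b) and (c), a pair in $W_t^\circ(u)$ is served relative to $W^\circ$ by a fraction at least $1-4\eps$ of the sampled batches. These batches also serve it relative to $\widehat W$, so the pair lies in $\widehat W_t(u)$. By (c), a pair outside $W_t(u)$ is served relative to $W$ by a fraction less than $1-4\eps$ of the sampled batches. No other sampled batch serves it relative to $\widehat W$, so the pair lies outside $\widehat W_t(u)$.

By (a) and the first inclusion, the decoder finds a pair $(v,C)\in\widehat W_T(u)$ with $C\le U$. By the second inclusion, this pair lies in $W_T(u)$. Set aside the batches that contain an item of $U$; there are at most $|U|\le\eps M$ of them. Every winning position of $W$ with $t\ge1$ is still served by at least $(1-6\eps)M\ge T$ batches. Working backwards from level $T$, we can therefore choose a new serving batch at every level. The chosen batches are disjoint from each other and from $U$. Equation~\eqref{eq:unwind} gives $u\reach{hT}{X}v$, where
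\[
  hT\ge(1-4\eps)\big((1-6\eps)n'-2\lambda\big)\ge(1-11\eps)n' .
\]
This proves the proposition.

\subsection{Proof of Lemma~\ref{lem:recycle}}

We start with a statement about arbitrary families of tuples. Let $\nu$ be a distribution with full support on a finite set $\Omega$, and let $F\subseteq\Omega^{2k}$. Call $x\in F$ \emph{reducible} if some $k$ of its entries have the following property: together with $8k^3$ independent draws from $\nu$, they contain all entries of some member of $F$, counted with multiplicity, with probability at least $1-2^{-k}$.

\begin{lemma}\label{lem:kernel}
The members of $F$ that are not reducible have $\nu^{\otimes2k}$-measure at most $2^{-k}$.
\end{lemma}

\begin{proof}
Let $F'$ be the set of these members, and suppose that its measure is $p>2^{-k}$. Choose a maximal set $I$ of coordinates for which some assignment $x_I$ satisfies
\[
  p':=\Prob(F'\mid x_I)\ge2^{|I|}p .
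\]
Then $|I|<k$. By maximality, every assignment to a set $I'$ disjoint from $I$ satisfies $\Prob(F'\mid x_I,x_{I'})\le2^{|I'|}p'$.

Draw $4k$ independent candidates for each coordinate outside $I$, which takes at most $8k^2$ draws. A \emph{selection} picks one candidate for each such coordinate. Let $Q$ be the fraction of selections that complete $x_I$ to a member of $F'$, so that $\E Q=p'$. If two selections pick the same candidate exactly on $I'$, then both succeed with probability
\[
  \E\big[\Prob(F'\mid x_I,x_{I'})^2\big]\le2^{|I'|}p'^2 .
\]
Averaging over pairs of selections gives $\E Q^2\le(1+\frac1{4k})^{2k}p'^2\le2p'^2$. Hence $\Prob(Q>0)\ge1/2$. With $k$ independent repetitions, $x_I$ is completed with probability at least $1-2^{-k}$.

Now take any member of $F'$ that extends $x_I$, and enlarge $I$ to $k$ coordinates. This shows that the member is reducible, a contradiction.
\end{proof}

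To prove Lemma~\ref{lem:recycle}, call a $K$-tuple of elements from the support of $\mu$ a \emph{block}, and let $\nu=\mu^{\otimes K}$. We view $U$ as $2k$ independent blocks. For every block $\tau$ that is a relay and every state $w$, fix a target $\mathrm{next}(\tau,w)$ as in the definition of a relay.

For $1\le t\le T$ and $u,v\in V$, let $F_{t,u,v}$ consist of the $2k$-tuples of blocks that can be split into two halves as follows. The first half has union $C'$, with $(v',C')\in W_{t-1}(u)$ for some $v'$. The second half consists of relays that, in some order, lead from $v'$ to $v$ under $\mathrm{next}$.

These families do not depend on $U$. By Lemma~\ref{lem:kernel} and a union bound, the following holds with probability at least $1-2k\eta-T2^{2S-k}$: every block of $U$ is a relay, and $U$ is reducible in every family $F_{t,u,v}$ that contains it. Assume this event and fix $u$.

We show by induction on $t$ that some $k$ blocks of $U$ have a union $C$ with $(v,C)\in W_t(u)$ for some $v$. For $t=0$, any $k$ blocks will do. Given such a pair $(v',C')$ at level $t-1$, apply $\mathrm{next}$ to $v'$ along the other $k$ blocks, and call the result $v$. Then $U\in F_{t,u,v}$. Let $C$ be the union of the $k$ blocks provided by reducibility.

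A sample $Y\sim\Po(\lambda\mu)$ is the sum of independent samples $Y_0\sim\Po(16k^3K\mu)$ and $Y_1,\dots,Y_k\sim\Po(L\mu)$. By a Chernoff bound, $Y_0$ supplies $8k^3$ independent blocks, except with probability $2^{-k}$. Except with a further probability $2^{-k}$, these blocks and those of $C$ contain a member of $F_{t,u,v}$. The $k$ relays of that member are independent of $Y_1,\dots,Y_k$. Pairing them with these samples, all $k$ relays reach their targets, except with probability $k\eta$. In that case $Y$ serves $(u,t,v,C)$. Hence $(v,C)\in W_t(u)$, which completes the induction.

\subsection{Proof of Lemma~\ref{lem:relay}}

The main tool says that a small random subset of a Poisson sample can be exchanged for its mean measure at little cost.

\begin{lemma}\label{lem:exchange}
Let $c$ be a positive measure on a finite set, and let $0<a\le1/2$ satisfy $4a^2|c|\le1$. Let $P$ be a random multiset of bounded size that is contained in a sample from $\Po(ac)$, and let $\pi=\E P$. Let $Y\sim\Po(c)$, and let $Y'\sim\Po(c-\pi)$ be independent of $P$. If adding one element changes a function $f$ by at most $1$, then
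\[
  \big|\E f(Y)-\E f(P+Y')\big|\le4a^2|c|^{3/2}.
\]
\end{lemma}

\begin{proof}
Define the Charlier polynomials $\Psi_\alpha$, indexed by multi-indices $\alpha$, by
\[
  \prod_z(1+s_z)^{y_z}e^{-c(z)s_z}=\sum_\alpha\Psi_\alpha(y)\frac{s^\alpha}{\alpha!}.
\]
They form an orthogonal basis of $L^2(\Po(c))$, with $\E\Psi_\alpha(Y)^2=\alpha!\,c^\alpha$. Let $\rho$ be the density of $P+Y'$ with respect to $\Po(c)$. Since $P$ has bounded size and $0\le c-\pi\le c$, this density is bounded by a polynomial, so it lies in $L^2$. Evaluating the generating function at $P+Y'$ and taking expectations gives
\[
  \sum_\alpha\E\Psi_\alpha(P+Y')\frac{s^\alpha}{\alpha!}=\E\Big[\prod_z(1+s_z)^{P_z}\Big]\,e^{-\langle\pi,s\rangle}.
\]
The linear terms on the right cancel. The coefficients of the first factor increase with $P$, so they are at most those of $e^{a\langle c,s\rangle}$. Since $\pi\le ac$, the coefficients of the second factor obey the same bound in absolute value. Hence $|\E\Psi_\alpha(P+Y')|\le(2a)^{|\alpha|}c^\alpha$.

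Put $x=4a^2|c|\le1$. Parseval's identity gives
\[
  \mathrm{Var}\,\rho(Y)\le\sum_{|\alpha|\ge2}\frac{(4a^2)^{|\alpha|}c^\alpha}{\alpha!}=e^x-1-x\le x^2 .
\]
The Poisson Poincar\'e inequality~\cite[Chapter~18]{lp} states that
\[
  \mathrm{Var}\,f(Y)\le\sum_zc(z)\,\E\big(f(Y+z)-f(Y)\big)^2,
\]
and the right side is at most $|c|$. The difference to be bounded is the covariance of $f(Y)$ and $\rho(Y)$. By Cauchy--Schwarz, it is at most $x\sqrt{|c|}$ in absolute value.
\end{proof}

We now prove Lemma~\ref{lem:relay}. Set $\eps=1/q$ and
\begin{gather*}
  T_0=q^5,\qquad \ell=kT_0,\qquad \lambda_0=16k^3T_0\le q^9,\qquad \eta_0=T_02^{1-k},\\
  N=q^{55},\qquad J=\lfloor(1-\eps)N/\ell\rfloor,\qquad K=8kqJ,\qquad L=(1+\eps)N,\qquad g=J\ell .
\end{gather*}
Then $K\le8N/q^4$, so $16k^3K\le\eps kN$ and $\lambda\le(1+2\eps)kN$. Also $g\ge(1-2\eps)N$. The numerical claims of the lemma follow. By~\eqref{eq:k}, we have $2^{3S-k}\le q^{-2000}$, which we use below without comment.

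\paragraph{Step 1: a wasteful move} Let $\mu'$ be any distribution. Apply Lemma~\ref{lem:recycle} to single elements, viewed as $(0,1,0)$-relays, with $T=T_0$ and $\theta=1-2^{1-k}$. Then apply~\eqref{eq:unwind} to $T_0$ independent samples from $\Po(16k^3\mu')$. We find that, with probability at least $1-T_02^{2S-k}$, a set $U$ of $2k$ draws from $\mu'$ satisfies the following: for every $w$ there is $w'$ with
\begin{equation}\label{eq:move}
  \Prob_{Y\sim\Po(\lambda_0\mu')}\Big[w\reach{\ell}{U+Y}w'\Big]\ge1-\eta_0 .
\end{equation}

\paragraph{Step 2: planning $J$ moves} Split the $K$ draws $\tau$ into parts $\tau_1,\dots,\tau_J$ of size $8kq$. Fix a starting state $w_0$, and let $c_0=N\mu$. We construct states $w_i$ and measures $c_i$ on the support of $\mu$, with
\[
  0<c_i\le N\mu\qquad\text{and}\qquad|c_i|\ge N-i\ell\ge\eps N .
\]
The measure $c_i$ is the expected supply that remains after $i$ moves.

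At step $i$, let $\mu_i=c_{i-1}/|c_{i-1}|$, so that $\mu_i\le q\mu$. Accept each draw $z$ of $\tau_i$ with probability $\mu_i(z)/(q\mu(z))$. The part $\tau_i$ is independent of the earlier steps. Thus each draw is accepted with probability $1/q$, and the accepted draws are independent with law $\mu_i$. There are at least $2k$ of them, except with probability $2^{-k}$. By~\eqref{eq:move}, except with a further probability $T_02^{2S-k}$, there is a state $w_i$ such that
\begin{equation}\label{eq:movei}
  w_{i-1}\reach{\ell}{\tau_i+Y}w_i
\end{equation}
holds with probability at least $1-\eta_0$ for $Y\sim\Po(\lambda_0\mu_i)$. We say that $Y$ \emph{performs move $i$} if~\eqref{eq:movei} holds.

For this random $Y$, define $P_i\le Y$ by a fixed rule. If $Y$ performs move $i$, then $P_i$ is a set of at most $\ell$ elements that also performs it. Otherwise $P_i$ is empty. Put $c_i=c_{i-1}-\E P_i$, where the expectation is over $Y$ only. Since $\E P_i\le\lambda_0\mu_i\le c_{i-1}/2$ and $|P_i|\le\ell$, the required bounds on $c_i$ hold.

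A union bound over $i$ and $w_0$ shows that the construction succeeds for all starting states with probability at least $1-2N2^{3S-k}\ge1-2q^{-3}$. Fix such a $\tau$, together with the acceptance decisions. It remains to show that $\tau$ is a relay, with target $w_J$ for the starting state $w_0$.

\paragraph{Step 3: performing most moves together} Let $f(Y)$ be the largest number of moves that can be performed by pairwise disjoint parts of $Y$. Adding one element changes $f$ by at most $1$. Take $P_1,\dots,P_J$ and $Y_i\sim\Po(c_i)$, $0\le i\le J$, all independent, and define
\[
  e_i=\E f(P_1+\dots+P_i+Y_i).
\]
Then $e_J\ge(1-\eta_0)J$. Condition on $P_1,\dots,P_{i-1}$, and apply Lemma~\ref{lem:exchange} with $c=c_{i-1}$ and $a=\lambda_0/|c_{i-1}|$. Its hypotheses hold because $\lambda_0\le q^9$ and $|c_{i-1}|\ge q^{54}$. It gives
\[
  |e_i-e_{i-1}|\le\frac{4\lambda_0^2}{\sqrt{|c_{i-1}|}}\le4q^{-9}.
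\]
Summing over $i$ yields $J-e_0\le(\eta_0+4q^{-9})J\le q^{-8}J$. By Markov's inequality, with probability at least $1-q^{-3}$, a sample from $\Po(N\mu)$ performs all but at most $q^{-5}J$ of the moves on disjoint parts.

\paragraph{Step 4: performing the remaining moves} A sample from $\Po(L\mu)$ is the sum of a sample from $\Po(N\mu)$ and an independent reserve from $\Po(\eps N\mu)$. We have
\[
  q^{-5}J\cdot q\lambda_0\le16k^2q^{-4}N\le\eps N .
\]
The reserve therefore contains $\lfloor q^{-5}J\rfloor$ independent samples from $\Po(q\lambda_0\mu)$. Assign one of them to each move left over from Step~3. Since $\lambda_0\mu_i\le q\lambda_0\mu$, each performs its move with probability at least $1-\eta_0$.

Thus, with probability at least $1-q^{-3}-J\eta_0\ge1-2q^{-3}$, all $J$ moves are performed on disjoint elements. Concatenating them takes $w_0$ to $w_J$ in $g=J\ell$ steps. Hence $\tau$ is an $(L,g,2q^{-3})$-relay.

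\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The update rule} Let $[D]=\{1,\dots,D\}$. Worker $i$ has a table $\phi_i$ that assigns a letter in $[D]$ to every word over $[D]$ of length at most $r$. For each $x\in[D]^r$, the worker holds one element, which lists $i$, $x$, and the values of $\phi_i$ on all $r+1$ prefixes of $x$.

The state is a list $(i_1,a_1),\dots,(i_j,a_j)$, initially empty. Suppose that it reads the element of worker $i$ for the word $x$. If $i$ is not on the list and $a_1\cdots a_j$ is a prefix of $x$, then it appends $(i,\phi_i(a_1\cdots a_j))$. Otherwise it does nothing. There are at most $2n^4$ states and at most $n^4$ possible elements.

Every order produces a list of length $r+1$. To see this, suppose that the final list is shorter. Take a worker that is not on it and a word $x\in[D]^r$ that extends its letters. The corresponding element would have added this worker when it was read, a contradiction. So a serializing protocol must output distinct workers $i_1,\dots,i_{r+1}$ and letters with
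\begin{equation}\label{eq:chain}
  a_j=\phi_{i_j}(a_1\cdots a_{j-1}),\qquad j=1,\dots,r+1 .
\end{equation}

\paragraph{Exposed entries} Let all table entries be independent and uniform. By fixing the coins, we may assume that the protocol is deterministic and succeeds with probability at least $1/2$ over the tables. Suppose that the workers send at most $\Gamma$ bits, and let $\Pi_s$ denote their messages in the first $s$ rounds. The coordinator's replies are functions of these messages. Given $\Pi_s$, the tables are independent, and each is uniform over the tables consistent with its owner's messages.

Let $\gamma=e^2/D$. Call an entry $(i,w)$ \emph{exposed at time $s$} if the true value of $\phi_i(w)$ has conditional probability at least $\gamma$ given $\Pi_s$. No entry is exposed at time $0$.

For a distribution $(p_a)$ on $[D]$, the divergence from the uniform distribution is
\[
  \sum_a\big(p_a\ln(Dp_a)-p_a+1/D\big).
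\]
Every term is nonnegative, and it is at least $p_a$ when $p_a\ge\gamma$. Therefore $(i,w)$ is exposed at time $s$ with probability at most the mutual information $I(\phi_i(w);\Pi_s)$, measured in nats. The entries are independent, so these informations sum to at most the entropy of $\Pi_s$. The expected number of entries exposed at time $s$ is thus at most $\Gamma$.

\paragraph{Jumps} A \emph{jump} occurs at time $s$ if there are workers $i\ne i'$, a word $w$ and a letter $a$ such that
\begin{itemize}
\item the entry $(i',wa)$ is exposed at time $s$, and
\item $\phi_i(w)=a$, but $(i,w)$ is not exposed at time $s-1$.
\end{itemize}
Fix $i,i',w,a$ and condition on $\Pi_{s-1}$. The first event depends only on $\phi_{i'}$. The second depends only on $\phi_i$ and has probability at most $\gamma$. Summing over all choices, a jump occurs at time $s$ with probability at most $(r+1)\gamma\Gamma$.

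The output is a function of $\Pi_r$. Hence, with probability at most $\gamma$, it satisfies~\eqref{eq:chain} while its last entry $(i_{r+1},a_1\cdots a_r)$ is not exposed at time $r$. Suppose instead that it satisfies~\eqref{eq:chain}, that this entry is exposed, and that no jump occurs. Then backward induction shows that $(i_j,a_1\cdots a_{j-1})$ is exposed at time $j-1$ for every $j$. This is impossible for $j=1$. We conclude that
\[
  \tfrac12\le\gamma\big(1+r(r+1)\Gamma\big).
\]
Since $D\ge30$, this gives $\Gamma\ge D/(30r(r+1))$.

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

Let two players hold functions $f_0,f_1:[D]\to[D]$, and define $y_0=1$ and $y_{j+1}=f_{j\bmod2}(y_j)$. We use the following theorem of Nisan and Wigderson~\cite{nw}. A randomized protocol with at most $H-2$ messages that finds $y_H$ with probability at least $2/3$ on every input must send $\Omega(D/H^2-H\log D)$ bits.

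Take $D=H^5$. Worker $i\in\{0,1\}$ holds $H^2$ copies of $(i,y,f_i(y))$ for every $y\in[D]$. The state is a pair $(j,y)$, initially $(0,1)$. If $j<H$, the element $(j\bmod2,y,y')$ moves it to $(j+1,y')$. All other elements leave it unchanged.

Generate a uniformly random order by giving each copy an independent uniform time in $[0,1]$, and divide $[0,1]$ into $H$ equal intervals. Except with probability $He^{-H}\le1/12$, the element needed for step $j$ has a copy in the $j$-th interval for every $j$. The final state is then $(H,y_H)$.

A protocol as in the proposition therefore finds $y_H$ with probability at least $2/3$. If it has at most $H/4$ rounds, then two players can simulate it with at most $H/2\le H-2$ messages. It must then send $\Omega(H^3)$ bits.

\end{document}
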